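# Nonemptiness and boundedness of solution sets for monotone vector variational inequalities: critical weights and the complexity of the affine case

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Jing and Zhong (J Glob Optim 63:181–193, 2015) proved, under generalized monotonicity and standard continuity and compactness assumptions, that a vector variational inequality has a nonempty bounded solution set if and only if each of its weighted scalar problems has one. We keep their continuity and compactness assumptions and ask which weights must be tested when the mapping is monotone. We show that it suffices to test certain *critical* weights, determined by the circulations of the scalarized mappings around triangles. For the Pareto cone, no critical weight can be omitted from a test that depends only on the linear relations among these circulations. In that case the test is finite exactly when the circulations span a space of dimension $r\le1$. For monotone affine problems with rational data, polyhedral constraints and the Pareto cone, we obtain a trichotomy. Deciding nonemptiness and boundedness takes polynomial time for $r\le1$, is coNP-complete under every fixed bound $r\le r_0$ with $r_0\ge2$, and is $\forall\mathbb R$-complete without a bound on $r$.

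**Keywords** Vector variational inequality · Nonemptiness and boundedness · C-monotone · Circulation · Recession cone · Computational complexity

**Mathematics Subject Classification** 49J40 · 47H05 · 90C29 · 90C60

## 1 Introduction

Vector variational inequalities (*VVIs*) go back to Giannessi [1]. They contain the optimality conditions of convex vector optimization problems (*VOPs*), and also multicriteria equilibrium problems that have no objective functions. Stability and convergence results often assume a nonempty bounded solution set, so one would like a way of verifying this property.

For convex (*VOPs*) there is a short test. Deng [2] showed that, in finite dimensions, the weakly efficient set of $m$ finite convex objectives is nonempty and compact exactly when each objective has a nonempty compact set of minimizers. Flores-Bazán and Vera [3] obtained scalar tests for more general ordering cones.

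Huang, Fang and Yang [4] looked for a counterpart for (*VVIs*) and found one under an additional recession hypothesis. Fan, Jing and Zhong [5] removed that hypothesis by a connectedness argument and also treated reflexive spaces; see Hieu [6] for related results. These tests involve *every* weight in a base of the dual cone. Thus the $m$ problems of Deng's theorem are replaced by a continuum of problems. Some increase is unavoidable: in the skew-symmetric examples of Hieu [7], the two individual problems have unique solutions while some of their mixtures have none.

This leaves two questions. Which weights are really needed? Can some other characterization be checked efficiently? We answer both by means of one object, the circulation $\Omega_\xi$ of the mapping scalarized with weight $\xi$. It vanishes for convex (*VOPs*). Our results are as follows.

1. For $C$-monotone mappings in the setting of [5], only the critical weights of Definition 2.2 need to be tested (Theorem 3.1). For the Pareto cone in $\mathbb R^m$, let $r$ be the dimension of the span of the circulations. A critical weight has at most $r+1$ nonzero entries. If $r\le1$, there are at most $m+\lfloor m^2/4\rfloor$ critical weights (Theorem 3.2).
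2. For the Pareto cone this test is optimal. For any prescribed linear relations among the circulations, each critical weight is the only failing weight of some monotone affine problem (Theorem 3.3).
3. For rational monotone affine problems on polyhedra with the Pareto cone, the decision problem is in P for $r\le1$. It is coNP-complete under each larger fixed bound on $r$, and $\forall\mathbb R$-complete in general (Theorem 4.1). Unless P = NP, there is therefore no polynomial-time test of any kind, even for two criteria.

The main step is an additivity formula for the support functions of the ranges of two monotone mappings with positively proportional circulations (Lemma 3.2). Its closest relative is the Brézis–Haraux theorem [8] on the range of a sum. That theorem requires $3^*$-monotonicity of at least one summand, which is not assumed here. On the complexity side, the closest earlier results known to us concern robust nonsingularity [9], singularity of matrices with variable entries [10], and linear multiplicative programming [11]. We indicate in Sect. 4 where ideas from earlier work are used.

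Sect. 2 fixes notation and introduces circulations and critical weights. Sect. 3 proves the scalar test and its optimality. Sect. 4 gives the complexity classification.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space, $Y$ a real normed space, and $C\subset Y$ a closed convex pointed cone with a fixed point $e\in\operatorname{int}C$. Write $C^*$ for the dual cone. The set
$$C^{*0}:=\{\xi\in C^*:\langle\xi,e\rangle=1\}$$
is a convex $w^*$-compact base of $C^*$. Its elements are called *weights*.

Let $K\subset X$ be nonempty, closed and convex, with recession cone $K_\infty$, and let $F:K\to2^{L(X,Y)}$. For $u\in L(X,Y)$ and $\xi\in Y^*$, put $\xi(u):=\xi\circ u\in X^*$. We consider the problems
$$VVI(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle u,y-x\rangle\notin-\operatorname{int}C\quad\forall y\in K,$$
$$VI_\xi(K,F)\qquad\text{find }x\in K,\ u\in F(x)\text{ with }\langle\xi(u),y-x\rangle\ge0\quad\forall y\in K.$$
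Their sets of solutions $x$ are denoted by $SVVI(K,F)$ and $SVI_\xi(K,F)$. A weight $\xi$ is *good* if $SVI_\xi(K,F)$ is nonempty and bounded, and *bad* otherwise.

The mapping $F$ is *$C$-monotone* if $\langle v-u,y-x\rangle\in C$ whenever $u\in F(x)$ and $v\in F(y)$. We use the following assumptions.

**(H1)** $F$ is $C$-monotone and upper semicontinuous, with nonempty compact convex values.

**(H2)** Either $X$ is finite dimensional, or the barrier cone of $K$ has nonempty interior and $C^{*0}$ is norm compact.

For $d\in K_\infty$ and $\xi\in C^*$, define
$$h_d(\xi):=\sup\{\langle\xi(v),d\rangle:v\in F(K)\}\in(-\infty,+\infty].$$
This function of $\xi$ is positively homogeneous, subadditive and $w^*$-lower semicontinuous.

The next lemma collects known results. Part (i) is [5, Lemma 2.3], which comes from He [12]. Part (ii) is [5, Theorems 3.1 and 3.3]. They are stated in [5] for the larger class of scalar $C$-pseudomonotone mappings, that is, those for which every $\xi(F)$ is pseudomonotone.

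**Lemma 2.1** *Assume (H1) and (H2).*

(i) *A weight $\xi$ is bad if and only if $h_d(\xi)\le0$ for some $d\in K_\infty\setminus\{0\}$.*

(ii) *$SVVI(K,F)$ is nonempty and bounded if and only if all weights are good.*

**Definition 2.1** Let $F$ be $C$-monotone with nonempty values. For $\xi\in C^*$ and $x,y\in K$, choose $u_t\in F(x+t(y-x))$ for $0\le t\le1$, and put
$$I_\xi(x,y):=\int_0^1\langle\xi(u_t),y-x\rangle\,dt.$$
The *circulation* of $\xi(F)$ is the function on $K^3$ given by
$$\Omega_\xi(x,y,z):=I_\xi(x,y)+I_\xi(y,z)+I_\xi(z,x).$$

**Lemma 2.2** *The number $I_\xi(x,y)$ is independent of the choice of $u_t$, and $I_\xi(y,x)=-I_\xi(x,y)$. As a function of $\xi$, it is additive and positively homogeneous on $C^*$ and $w^*$-continuous on $C^{*0}$.*

*Proof* If $\varphi$ and $\psi$ are the integrands for two choices, monotonicity gives $\varphi(t)\le\psi(t')\le\varphi(t'')$ for $t<t'<t''$. Both integrands are nondecreasing, and they agree at every interior continuity point of $\varphi$. So the integral is well defined, and its algebraic properties follow.

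The left Riemann sum with $k$ equal steps is $w^*$-continuous in $\xi$. It differs from the integral by at most $k^{-1}\langle\xi(u_1-u_0),y-x\rangle$. This bound tends to zero uniformly on $C^{*0}$. □

If $F(x)$ consists of subgradients of a $C$-convex mapping $f$, then $I_\xi(x,y)=\langle\xi,f(y)-f(x)\rangle$, and all circulations vanish.

**Definition 2.2** For a weight $\xi$, let
$$D(\xi):=\{\eta\in C^{*0}:\Omega_\eta=c\,\Omega_\xi\text{ for some }c\ge0\}.$$
We call $\xi$ *critical* if it is an extreme point of $D(\xi)$.

The ray $\mathbb R_+\Omega_\xi$ is closed under pointwise convergence. By Lemma 2.2, $D(\xi)$ is therefore convex and $w^*$-compact.

By the *Pareto case* we mean $Y=\mathbb R^m$, $C=\mathbb R^m_+$ and $e=(1,\dots,1)$. Then $C^{*0}$ is the standard simplex $\Delta$, with vertices $e^1,\dots,e^m$. For a family $a_1,\dots,a_m$ in a vector space and $\nu\in\mathbb R^m$, we write $a_\nu:=\sum_i\nu_ia_i$. With $\Omega_i:=\Omega_{e^i}$, this agrees with the notation $\Omega_\xi$. The *circulation rank* of the problem is
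$$r:=\dim\operatorname{span}\{\Omega_1,\dots,\Omega_m\}.$$

## 3 Nonemptiness and boundedness via critical weights

We begin with monotone fields on a half-strip. The first lemma shows that the circulation determines, up to an additive constant, the limit of the component along the strip. No continuity is needed.

**Lemma 3.1** *Let $a,b:[0,1]\times[0,\infty)\to\mathbb R$ satisfy*
$$\big(a(s,\tau)-a(s',\tau')\big)(s-s')+\big(b(s,\tau)-b(s',\tau')\big)(\tau-\tau')\ge0\tag{3.1}$$
*for all pairs of points. Suppose that $g(s):=\sup_\tau b(s,\tau)$ is finite for every $s\in[0,1]$. Then $g$ is concave. Moreover, for $0<s_1<s_2<1$, the quantity*
$$\Gamma(\tau):=\int_{s_1}^{s_2}\big(a(s,0)-a(s,\tau)\big)\,ds+\int_0^\tau\big(b(s_2,t)-b(s_1,t)\big)\,dt$$
*satisfies*
$$\lim_{\tau\to\infty}\frac{\Gamma(\tau)}{\tau}=2\big(g(s_2)-g(s_1)\big).\tag{3.2}$$

*Proof* By (3.1), $a$ is nondecreasing in $s$ and $b$ is nondecreasing in $\tau$. Hence the integrals exist, and $b(s,\tau)\to g(s)$ as $\tau\to\infty$.

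Put $\alpha_\tau(s):=-a(s,\tau)/\tau$ and fix $s\in(0,1)$. Divide (3.1) by $\tau$, let $\tau\to\infty$, and then take the supremum over $\tau'$. This gives
$$\liminf_{\tau\to\infty}\ \alpha_\tau(s)(s'-s)\ge g(s')-g(s)\qquad\forall s'\in[0,1].$$
The choices $s'=0$ and $s'=1$ show that $\alpha_\tau(s)$ stays bounded as $\tau\to\infty$. Each of its cluster values $\alpha$ satisfies
$$g(s')\le g(s)+\alpha(s'-s)\qquad\forall s'\in[0,1].$$
Thus $g$ has a supergradient at every interior point, and so it is concave on $[0,1]$. Also, $\alpha_\tau(s)\to g'(s)$ wherever $g$ is differentiable, hence almost everywhere.

On $[s_1,s_2]$ the function $g$ is Lipschitz, and $\alpha_\tau(s_2)\le\alpha_\tau(s)\le\alpha_\tau(s_1)$. Dominated convergence gives
$$\int_{s_1}^{s_2}\alpha_\tau(s)\,ds\to g(s_2)-g(s_1).$$
So the first integral in $\Gamma(\tau)$, divided by $\tau$, tends to $g(s_2)-g(s_1)$. The second does too, because $b(s_j,t)\to g(s_j)$. □

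In general, the suprema defining $h_d(\eta)$ and $h_d(\zeta)$ are approached in different parts of $K$, and $h_d$ is only subadditive. Positively proportional circulations force equality.

**Lemma 3.2** *Let $F$ be $C$-monotone with nonempty values, and let $d\in K_\infty$. If $\eta,\zeta\in C^*$ and $\Omega_\zeta=c\,\Omega_\eta$ for some $c\ge0$, then*
$$h_d(\eta+\zeta)=h_d(\eta)+h_d(\zeta).$$

*Proof* Only the inequality "$\ge$" needs proof, and we may assume $h_d(\eta+\zeta)<\infty$. Fix $x,y\in K$, $u\in F(x)$ and $v\in F(y)$. The points
$$p(s,\tau):=x+s(y-x)+\tau d,\qquad0\le s\le1,\ \tau\ge0,$$
belong to $K$. For each pair $(s,\tau)$ choose $f(s,\tau)\in F(p(s,\tau))$, with $f(0,0)=u$ and $f(1,0)=v$. For $\theta\in\{\eta,\zeta\}$, define
$$a_\theta(s,\tau):=\langle\theta(f(s,\tau)),y-x\rangle,\qquad b_\theta(s,\tau):=\langle\theta(f(s,\tau)),d\rangle.$$
Both pairs satisfy (3.1). The functions $b_\eta,b_\zeta$ are nondecreasing in $\tau$, and their sum is at most $h_d(\eta+\zeta)$. Their limits $g_\eta,g_\zeta$ are therefore finite, and
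$$g_\eta(s)+g_\zeta(s)\le h_d(\eta+\zeta)\qquad\forall s\in[0,1].\tag{3.3}$$

Fix $0<s_1<s_2<1$, and put
$$p_1=p(s_1,0),\quad p_2=p(s_2,0),\quad p_3=p(s_2,\tau),\quad p_4=p(s_1,\tau).$$
The quantity of Lemma 3.1 for $(a_\theta,b_\theta)$ is
$$\Gamma_\theta(\tau)=\Omega_\theta(p_1,p_2,p_3)+\Omega_\theta(p_1,p_3,p_4),$$
since the two integrals along the diagonal cancel. Hence $\Gamma_\zeta=c\,\Gamma_\eta$. By (3.2), $g_\zeta-c\,g_\eta$ is constant on $(0,1)$. As $c\ge0$, it follows that
$$\sup_{(0,1)}(g_\eta+g_\zeta)=\sup_{(0,1)}g_\eta+\sup_{(0,1)}g_\zeta.$$

The supremum of a finite concave function over $(0,1)$ is at least its value at either endpoint. Together with (3.3), this yields
$$h_d(\eta+\zeta)\ge g_\eta(0)+g_\zeta(1)\ge\langle\eta(u),d\rangle+\langle\zeta(v),d\rangle.$$
Now take the supremum over $u$ and $v$ independently. □

**Theorem 3.1** *Assume (H1) and (H2). Then $SVVI(K,F)$ is nonempty and bounded if and only if $SVI_\xi(K,F)$ is nonempty and bounded for every critical weight $\xi$.*

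*Proof* By Lemma 2.1(ii), it suffices to show that a bad weight gives rise to a bad critical weight. Let $\xi$ be bad, and choose $d\in K_\infty\setminus\{0\}$ with $h_d(\xi)\le0$.

Let $\eta,\zeta\in D(\xi)$ and $0<t<1$. The circulations $\Omega_{t\eta}$ and $\Omega_{(1-t)\zeta}$ lie on the ray $\mathbb R_+\Omega_\xi$, so one is a nonnegative multiple of the other. Lemma 3.2 gives
$$h_d(t\eta+(1-t)\zeta)=t\,h_d(\eta)+(1-t)\,h_d(\zeta).\tag{3.4}$$

We now argue as in Bauer's minimum principle. The lower semicontinuous function $h_d$ attains a finite, nonpositive minimum on the $w^*$-compact set $D(\xi)$. By (3.4), its minimizers form a $w^*$-compact face of $D(\xi)$. The Krein–Milman theorem provides an extreme point $\eta$ of this face, and $\eta$ is then extreme in $D(\xi)$.

Since $\eta\in D(\eta)\subset D(\xi)$, the weight $\eta$ is critical. Since $h_d(\eta)\le0$, it is bad by Lemma 2.1(i). □

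In the Pareto case the critical weights can be found by linear algebra.

**Theorem 3.2** *Assume (H1) and (H2) in the Pareto case.*

(i) *A weight $\xi$ is critical if and only if*
$$\nu\in\mathbb R^m,\quad\operatorname{supp}\nu\subset\operatorname{supp}\xi,\quad\Omega_\nu=0\quad\Longrightarrow\quad\nu\in\mathbb R\xi.\tag{3.5}$$
*In particular, a critical weight has at most $r+1$ nonzero entries.*

(ii) *Suppose that $r\le1$. Write $\Omega_i=c_i\Omega$ with $c_i\in\mathbb R$, taking all $c_i=0$ if $r=0$. Then $SVVI(K,F)$ is nonempty and bounded if and only if the weights*
$$e^i\quad(1\le i\le m),\qquad\frac{c_ie^j-c_je^i}{c_i-c_j}\quad(c_i>0>c_j)\tag{3.6}$$
*are good. There are at most $m+\lfloor m^2/4\rfloor$ of them.*

(iii) *If $r\ge2$, the critical weights contain an edge of $\Delta$.*

*Proof* (i) Suppose that (3.5) holds and that $\xi$ is the midpoint of $\eta,\zeta\in D(\xi)$. Then $\operatorname{supp}\eta\subset\operatorname{supp}\xi$, and $\Omega_{\eta-c\xi}=0$ for some $c\ge0$. Hence $\eta\in\mathbb R\xi$, and so $\eta=\zeta=\xi$.

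Conversely, suppose that $\nu$ violates (3.5). For small $\varepsilon>0$, the vectors $\xi\pm\varepsilon\nu$ are nonnegative, are not multiples of $\xi$, and have circulation $\Omega_\xi$. Their normalizations belong to $D(\xi)\setminus\{\xi\}$, and $\xi$ is a convex combination of them. So $\xi$ is not critical.

The relations supported in $\operatorname{supp}\xi$ form a space of dimension at least $|\operatorname{supp}\xi|-r$. By (3.5) this dimension is at most one, which gives the bound.

(ii) Every vertex satisfies (3.5). By (i), any other critical weight has support $\{i,j\}$ and spans the solution space of $c_i\nu_i+c_j\nu_j=0$. This happens exactly for the remaining weights in (3.6). There are at most $\lfloor m^2/4\rfloor$ pairs with $c_i>0>c_j$. Now apply Theorem 3.1.

(iii) If $\Omega_i$ and $\Omega_j$ are linearly independent, every weight in $[e^i,e^j]$ satisfies (3.5). □

**Remark 3.1** For $r=0$, the test (3.6) has the same form as Deng's [2]. Part (ii) also covers monotone criteria $F_i=c_iG+\nabla f_i$ on $K\subset\mathbb R^n$, where $G$ is continuous and the $f_i$ are of class $C^1$. Only the sums $F_i$ need to be monotone. The simplest case in which an additional weight is needed is $K=\mathbb R^2$ with $F_1(x)=(-x_2,x_1)=-F_2(x)$. Here $(1/2,1/2)$ is the only bad weight.

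The next construction is used both for optimality and for hardness.

**Lemma 3.3** *Let $P\subset\mathbb R^k$ and $Q\subset\mathbb R^l$ be nonempty polytopes. Let $\pi_1,\dots,\pi_m$ be linear forms on $\mathbb R^k$, and let $\rho_1,\dots,\rho_m$ be linear forms on $\mathbb R^l$. Put*
$$K:=\{(p,s,y):p\in P,\ s\ge0,\ y\in sQ\},$$
*and define $F=(F_1,\dots,F_m)$ by*
$$\langle F_i(p,s,y),(p',s',y')\rangle:=\pi_i(p)s'-s\,\pi_i(p')-\rho_i(y').$$
*Then $K$ is a polyhedron, and each $F_i$ is affine with a skew-symmetric linear part of rank at most two. In the Pareto case:*

(i) *$\xi$ is bad if and only if $\max_P\pi_\xi\le\max_Q\rho_\xi$;*

(ii) *$\Omega_\nu=0$ if and only if $\pi_\nu$ is constant on $P$.*

*Proof* Write $Q=\{y:Ey\ge\beta\}$. Since $Q$ is bounded, the conditions on $(s,y)$ are equivalent to $s\ge0$ and $Ey\ge s\beta$. So $K$ is a polyhedron. The assertion on the linear parts is clear, and (H1) and (H2) hold.

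The nonzero elements of $K_\infty$ are the positive multiples of the vectors $d=(0,1,y)$ with $y\in Q$. For such a vector,
$$h_d(\xi)=\max_P\pi_\xi-\rho_\xi(y).$$
Lemma 2.1(i) now gives (i).

By direct integration, the circulation of a monotone affine mapping $x\mapsto Mx+q$ is
$$\Omega(x,x+w,x+w')=\tfrac12\langle(M-M^T)w,w'\rangle.\tag{3.7}$$
For $w=(p,s,y)$ and $w'=(p',s',y')$, we obtain
$$\Omega_\nu(x,x+w,x+w')=\pi_\nu(p)s'-s\,\pi_\nu(p'),\qquad p,p'\in P-P.$$
This vanishes if $\pi_\nu$ is constant on $P$. For the converse, take $x=(p_0,0,0)$, $w=(p_1-p_0,0,0)$ and $w'=(0,1,y')$, with $p_0,p_1\in P$ and $y'\in Q$. □

**Theorem 3.3** *Let $\omega_1,\dots,\omega_m\in\mathbb R^k$, and let $\xi^0\in\Delta$ satisfy (3.5) with $\omega_i$ in place of $\Omega_i$. In the Pareto case there is a monotone affine problem on a polyhedron such that*

(i) *$\Omega_\nu=0$ if and only if $\omega_\nu=0$, for every $\nu\in\mathbb R^m$;*

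(ii) *$\xi^0$ is the only bad weight.*

*Proof* Apply Lemma 3.3 with
$$P:=\{p\in[-1,1]^k:\langle\omega_{\xi^0},p\rangle\le0\},\qquad\pi_i(p):=\langle\omega_i,p\rangle,\qquad Q:=\{1\}\subset\mathbb R.$$
Put $\rho_i(y):=0$ for $i\in\operatorname{supp}\xi^0$, and $\rho_i(y):=-y$ otherwise. Since $P$ has nonempty interior, (i) follows from Lemma 3.3(ii).

We have $0\in P$, and the normal cone of $P$ at $0$ is $\mathbb R_+\omega_{\xi^0}$. Hence $\max_P\pi_\xi\ge0$, with equality exactly when $\omega_\xi=c\,\omega_{\xi^0}$ for some $c\ge0$. Also $\max_Q\rho_\xi\le0$, with equality exactly when $\operatorname{supp}\xi\subset\operatorname{supp}\xi^0$.

By Lemma 3.3(i), $\xi$ is bad if and only if both equalities hold. They hold for $\xi^0$. If they hold for $\xi$, then (3.5) gives $\xi-c\xi^0\in\mathbb R\xi^0$, and so $\xi=\xi^0$. □

**Remark 3.2** Consider all Pareto problems satisfying (H1) and (H2) whose circulations have a given space of linear relations. By Theorems 3.1–3.3, a set of weights decides nonemptiness and boundedness for this whole class if and only if it contains every critical weight. A finite such set exists exactly when $r\le1$. The full family of weights used in [5] is needed exactly when (3.5) holds for all weights, for instance when $r=m$.

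The following example shows that monotonicity in Theorem 3.1 cannot be weakened to scalar $C$-pseudomonotonicity, even for gradient mappings.

**Example 3.1** Let $K=\{x\in\mathbb R^2:x_1\ge1\}$ and $T(x)=(1/x_1,\,x_2/x_1)$. Put $F_i=\nabla(g_i\circ T)$, where
$$g_1(w,z)=(w-z)^2+(z-1)^2,\qquad g_2(w,z)=(w+z)^2+(z+1)^2.$$
All circulations vanish, so only the two vertices are critical. Since $DT(x)(y-x)=(y_1/x_1)(T(y)-T(x))$, we have
$$\langle F_\xi(x),y-x\rangle=\frac{y_1}{x_1}\,\langle\nabla g_\xi(T(x)),T(y)-T(x)\rangle.$$
As $g_\xi$ is convex, $F_\xi$ is pseudomonotone. Moreover, $SVI_\xi(K,F)$ corresponds under $T$ to the set of minimizers of $g_\xi$ on $T(K)=(0,1]\times\mathbb R$.

The two vertex problems have the unique solutions $(1,1)$ and $(1,-1)$. However, $(g_1+g_2)/2=w^2+2z^2+1$ has no minimizer on $T(K)$. By [5, Theorem 3.1], the nonempty set $SVVI(K,F)$ is unbounded.

## 4 Complexity of the test for monotone affine (VVI)

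In this section we work in the Pareto case, with
$$K=\{x\in\mathbb R^n:Ax\ge b\}\neq\emptyset,\qquad F_i(x)=M_ix+q_i\quad(1\le i\le m).$$
All data are rational and encoded in binary, and each $M_i+M_i^T$ is positive semidefinite. These conditions can be verified in polynomial time. Let NB denote the problem of deciding whether $SVVI(K,F)$ is nonempty and bounded.

Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the real numbers. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

**Theorem 4.1**

(i) *For instances with $r\le1$, NB is decidable in polynomial time.*

(ii) *For each fixed $r_0\ge2$, NB restricted to $r\le r_0$ is coNP-complete. It is coNP-hard even if $m=2$, both matrices are skew-symmetric of rank two, and both vertices of $\Delta$ are good.*

(iii) *Without a bound on $r$, NB is $\forall\mathbb R$-complete. It is $\forall\mathbb R$-hard even if $K=\mathbb R^n$, all $q_i=0$, and all $M_i$ are skew-symmetric.*

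The hardness in (ii) rests on the next lemma. It uses the NP-complete problem PARTITION [13]: given positive integers $a_1,\dots,a_\ell$ with sum $S$, decide whether $\sum_ja_jx_j=S/2$ has a solution $x\in\{0,1\}^\ell$. The idea of detecting binary points by a quadratic function of two linear forms is due to Matsui [11]. The approximation of a parabola by iterated tent maps appears in Yarotsky [14].

**Lemma 4.1** *From an instance of PARTITION one can construct in polynomial time nonempty rational polytopes $P,Q$, given by linear inequalities, and rational linear forms $\pi_1,\pi_2,\rho_1,\rho_2$ with the following properties. The instance is solvable if and only if*
$$\max_P\pi_\xi\le\max_Q\rho_\xi\tag{4.1}$$
*for some $\xi=(\theta,1-\theta)$ with $\theta\in[0,1]$. Moreover, (4.1) fails for $\theta=0$ and $\theta=1$.*

*Proof* Put $\varphi(t):=t(1-t)$. We shall use the identity
$$\varphi(t)+(2\theta-1)t=\theta^2-(t-\theta)^2.\tag{4.2}$$

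*The polytope $P$.* Let $N$ be the least integer with $4^N\ge16^\ell S$. Let $P$ consist of all $(t_0,\dots,t_N)$ with
$$0\le t_0\le1,\qquad0\le t_j\le\min\{2t_{j-1},\,2-2t_{j-1}\}\quad(1\le j\le N).$$
All coordinates lie in $[0,1]$. Put
$$\kappa:=\sum_{j=1}^N4^{-j}t_j,\qquad\pi_1:=\kappa+t_0,\qquad\pi_2:=\kappa-t_0.$$

If $\tau$ denotes the upper bound for $t_j$, then $4\varphi(t_{j-1})=2\tau-\tau^2$. The function $2t-t^2$ increases on $[0,1]$, so
$$4\varphi(t_{j-1})\ge t_j+\varphi(t_j),$$
with equality for $t_j=\tau$. Multiplying by $4^{-j}$ and summing gives
$$\varphi(t_0)\ge\kappa+4^{-N}\varphi(t_N),$$
with equality if $t_1,\dots,t_N$ all take their upper bounds. Now $\pi_\xi=\kappa+(2\theta-1)t_0$ and $0\le\varphi\le1/4$ on $[0,1]$. Using (4.2), and choosing $t_0=\theta$ for the lower estimate, we get
$$\theta^2-4^{-N-1}\le\max_P\pi_\xi\le\theta^2.\tag{4.3}$$
For $\theta\in\{0,1\}$, the point $(\theta,0,\dots,0)$ shows that the maximum equals $\theta^2$.

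*The polytope $Q$.* Its variables are $x_j,z_j$ for $1\le j\le\ell$, together with $w_0,\dots,w_\ell$. Its constraints are
$$0\le x_j\le1,\qquad\sum_ja_jx_j=S/2,\qquad w_\ell=0,\qquad4w_{j-1}=3x_j+w_j,$$
$$0\le z_j\le\min\{x_j+w_j,\ 2-x_j-w_j\}.$$
All coordinates lie in $[0,1]$. The choice $x_j=1/2$, $z_j=0$ shows that $Q\ne\emptyset$. Put
$$\kappa':=3\sum_{j=1}^\ell16^{-j}z_j,\qquad\rho_1:=\kappa'+w_0,\qquad\rho_2:=\kappa'-w_0.$$

For real $x$ and $w$, expansion gives
$$\begin{aligned}16\,\varphi\Big(\frac{3x+w}4\Big)&=\varphi(w)+3\varphi(x)+3(x+w)+6x(1-x-w)\\&=\varphi(w)+3\varphi(x)+3(2-x-w)+6(1-x)(x+w-1).\end{aligned}$$
Use the first line when $x_j+w_j\le1$ and the second when $x_j+w_j\ge1$. On $Q$ this yields
$$16\,\varphi(w_{j-1})\ge\varphi(w_j)+3\varphi(x_j)+3z_j,$$
with equality if $x_j\in\{0,1\}$ and $z_j$ takes its upper bound. Multiply by $16^{-j}$, sum over $j$, and apply (4.2). We obtain
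$$\rho_\xi\le\theta^2-(w_0-\theta)^2-3\sum_{j=1}^\ell16^{-j}\varphi(x_j)\quad\text{on }Q,\tag{4.4}$$
with equality if $x$ is binary and all $z_j$ take their upper bounds.

*Comparison.* Suppose that the instance has a solution $x$. Take the corresponding point of $Q$ with maximal $z_j$, and let $\theta=w_0$. Then $\max_Q\rho_\xi\ge\theta^2$, and (4.3) gives (4.1).

Suppose that the instance has no solution. Given a point of $Q$, round $x$ to a nearest binary vector $\bar x$. Then $|\sum_ja_j(\bar x_j-x_j)|\ge1/2$. Hence some $j$ satisfies $1/(2S)\le|\bar x_j-x_j|\le1/2$, and so $\varphi(x_j)\ge1/(4S)$. By (4.3) and (4.4), for every $\theta$,
$$\max_Q\rho_\xi\le\theta^2-\frac{3}{4\cdot16^\ell S}<\theta^2-4^{-N-1}\le\max_P\pi_\xi.$$

Finally, $w_0=3\sum_j4^{-j}x_j$ lies strictly between $0$ and $1$ on $Q$. So (4.4) gives $\max_Q\rho_\xi<\theta^2=\max_P\pi_\xi$ for $\theta\in\{0,1\}$. □

*Proof of Theorem 4.1* By Lemma 2.1(i) and linear programming duality, a weight $\xi$ is bad if and only if the system
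$$Ad\ge0,\qquad\lambda\ge0,\qquad M_\xi^Td+A^T\lambda=0,\qquad\langle q_\xi,d\rangle\le\langle b,\lambda\rangle\tag{4.5}$$
has a solution $(d,\lambda)$ with $d\ne0$. Since the system is homogeneous, we may replace $d\ne0$ by the condition that $d_j=\varepsilon$ for some $j$ and some $\varepsilon\in\{-1,1\}$.

(i) Linear programming yields, in polynomial time, a rational matrix $V$ whose columns form a basis of $\operatorname{span}(K-K)$. By (3.7), the $\Omega_i$ satisfy the same linear relations as the matrices $V^T(M_i-M_i^T)V$. So we can compute $r$ and, if $r\le1$, the rational weights (3.6). Each of these is tested by $2n$ linear feasibility problems. Theorem 3.2(ii) completes the argument.

(ii) Hardness, with the stated restrictions, follows from Lemmas 4.1, 3.3 and 2.1(ii). Note that $r\le m=2$ for these instances.

For membership in coNP, consider a negative instance with $r\le r_0$. By Theorems 3.1 and 3.2(i), there is a bad weight $\xi$ whose support $I$ has at most $r_0+1$ elements. Choose $j$ and $\varepsilon$ as above. After splitting free variables and adding slack variables, (4.5) together with $d_j=\varepsilon$ takes the form
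$$W(\xi)z=c,\qquad z\ge0.$$
Here $c\ne0$ is constant and the entries of $W$ are affine in $\xi$. This feasible system has a solution supported on a set $B$ of linearly independent columns. Choose a set $R$ of rows for which the submatrix $W_{RB}(\xi)$ is square and nonsingular. The certificate is $(I,j,\varepsilon,R,B)$.

Given such a certificate, put
$$\delta(\eta):=\det W_{RB}(\eta),\qquad\hat z(\eta):=\operatorname{adj}(W_{RB}(\eta))\,c_R,$$
and let $W_B$ consist of the columns of $W$ indexed by $B$. The verifier decides whether some $\eta\in\Delta$ supported in $I$ satisfies
$$\delta(\eta)\ne0,\qquad\delta(\eta)\hat z(\eta)\ge0,\qquad W_B(\eta)\hat z(\eta)=\delta(\eta)c.$$
The certificate constructed above passes this test with $\eta=\xi$. Conversely, any such $\eta$ is bad, because $\hat z(\eta)/\delta(\eta)$, extended by zeros, solves the system.

These conditions involve at most $r_0+1$ variables and polynomials of degree at most $|B|+1$. Their coefficients can be computed in polynomial time by interpolation. Solvability of polynomial equations and inequalities in a fixed number of real variables is decidable in polynomial time [15]. This proves membership in coNP.

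(iii) By Lemma 2.1(ii), an instance is negative exactly when (4.5) has a solution $(\xi,d,\lambda)$ with $\xi\in\Delta$ and $d\ne0$. This is an existential sentence, so NB belongs to $\forall\mathbb R$.

For hardness we use the $\exists\mathbb R$-complete problem ETR-INV [16]. It asks whether a given system of equations of the forms
$$y_i=1,\qquad y_i+y_j=y_l,\qquad y_iy_j=1$$
has a solution $y\in[1/2,2]^k$. Let $m=2k$. Substitute $y_j=\frac12+\frac{3k}2\xi_j$, and add the equations $\xi_j+\xi_{k+j}=1/k$ for $1\le j\le k$. The sum of the squared residuals of all equations is a rational polynomial $p(\xi)$ of degree at most four. It has a zero in $\Delta$ exactly when the given system is solvable.

We express the vanishing of $p$ as singularity of a matrix, a standard device (compare [10]). Let $\mathcal W$ be the set of words of length at most four over $\{1,\dots,m\}$, including the empty word $\varnothing$. Write $p=\sum_{w\in\mathcal W}p_w\xi^w$, where $\xi^w$ is the product of the coordinates listed in $w$. Consider the homogeneous linear system in the unknowns $(d_w)_{w\in\mathcal W}$:
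$$d_{wi}-\xi_id_w=0\quad(|w|\le3,\ 1\le i\le m),\qquad\sum_{w\in\mathcal W}p_wd_w=0.$$
Its matrix $L(\xi)$ is square, has order $O(m^4)$, and is affine in $\xi$. The first group of equations is equivalent to $d_w=\xi^wd_\varnothing$ for all $w$. Hence $L(\xi)$ is singular if and only if $p(\xi)=0$.

Now take $K=\mathbb R^{2|\mathcal W|}$, $q_i=0$ and
$$M_i:=\begin{pmatrix}0&L(e^i)^T\\-L(e^i)&0\end{pmatrix}.$$
For $\xi\in\Delta$ we have $\sum_i\xi_iL(e^i)=L(\xi)$ and $SVI_\xi(K,F)=\ker M_\xi$. The bad weights are therefore exactly the zeros of $p$ in $\Delta$. By Lemma 2.1(ii), $SVVI(K,F)$ is nonempty and bounded if and only if the ETR-INV instance has no solution. □

**Remark 4.1** The theorem of Fan, Jing and Zhong supplies the upper bound in Theorem 4.1(iii), and the matching lower bound shows that no other characterization can reduce the complexity in general. By Theorem 4.1(ii), unless NP = coNP, nonemptiness and boundedness cannot always be established by a certificate checkable in polynomial time, even for two affine criteria. In terms of the circulation rank, finite scalar tests in the sense of Remark 3.2 exist exactly for $r\le1$. Unless P = NP, the same threshold governs polynomial-time tests in the affine case.

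## References

1. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.-L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, New York (1980)
2. Deng, S.: Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization. J. Optim. Theory Appl. **96**, 123–131 (1998)
3. Flores-Bazán, F., Vera, C.: Characterization of the nonemptiness and compactness of solution sets in convex and nonconvex vector optimization. J. Optim. Theory Appl. **130**, 185–207 (2006)
4. Huang, X.X., Fang, Y.P., Yang, X.Q.: Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization. J. Optim. Theory Appl. **162**, 548–558 (2014)
5. Fan, J.H., Jing, Y., Zhong, R.Y.: Nonemptiness and boundedness of solution sets for vector variational inequalities via topological method. J. Glob. Optim. **63**, 181–193 (2015)
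6. Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)
7. Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198 (2018)
8. Brézis, H., Haraux, A.: Image d'une somme d'opérateurs monotones et applications. Israel J. Math. **23**, 165–186 (1976)
9. Poljak, S., Rohn, J.: Checking robust nonsingularity is NP-hard. Math. Control Signals Syst. **6**, 1–9 (1993)
10. Buss, J.F., Frandsen, G.S., Shallit, J.O.: The computational complexity of some problems of linear algebra. J. Comput. Syst. Sci. **58**, 572–596 (1999)
11. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)
12. He, Y.R.: Stable pseudomonotone variational inequality in reflexive Banach spaces. J. Math. Anal. Appl. **330**, 352–363 (2007)
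13. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco (1979)
14. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
15. Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals. Part I. J. Symb. Comput. **13**, 255–299 (1992)
16. Abrahamsen, M., Adamaszek, A., Miltzow, T.: The art gallery problem is ∃ℝ-complete. J. ACM **69**(1), Article 4 (2022)
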